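# Set Cover with Requirements and Costs Evolving over an Uncertain Future

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mihail proved that set cover with time-dependent requirements and prices can be approximated within the harmonic number $\mathcal H(k)$, where $k$ is the largest set size, provided that the whole future is known. We replace the known future by an explicitly given tree of forecasts, on which purchases may depend only on the past. If no price rises in expectation, we approximate the optimal expected cost within the same factor $\mathcal H(k)$.

We then ask for a guarantee in every scenario and at every time. If the cheapest price at which each element can be covered never rises, a deterministic rule without lookahead rounds any fractional plan while multiplying its spending to date by at most
$$\rho(k)=\min_{a\ge 0}\Big(a+\frac{ka}{e^a-1}\Big)=\ln k+\ln\ln k+1+o(1).$$
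Neither factor depends on the number of periods, scenarios or elements, or on the size of the requirements.

Under the second price condition, $\rho(k)$ is exactly the integrality gap of the worst-case cost, for every $k$. If no price ever rises, the gap is still $\ln k+(1+o(1))\ln\ln k$.

## 1 Introduction: Set Cover with Many Forecasts

A planner who buys equipment for a growing network weighs early purchases against falling prices. Mihail [11] modelled this as a set cover problem in which requirements and prices vary over $T$ periods and purchased sets are kept forever. Her main theorem gives the approximation factor $\mathcal H(k)=1+\frac12+\dots+\frac1k$ for every $T$, matching Chvátal's bound [7] for the static problem. It assumes a single, correct forecast, and it bounds only the final bill. This paper removes the first restriction at no loss in the factor, and determines the loss, relative to the linear relaxation, of removing both. Each of these two results needs a condition on prices, and both conditions hold when prices do not rise.

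The static factor leaves little room. Gupta, Lee and Li [8] lower it to $\mathcal H(k)-\Omega(\log^2k/k)$ for fixed $k$, while $\ln k-O(\ln\ln k)$ is hard to achieve [13]. We do not lower the factor for a single forecast.

For multi-stage stochastic covering with arbitrary prices, Swamy and Shmoys [12] obtain factors that grow with the number of stages. Byrka and Srinivasan [6] remove that dependence, with factors logarithmic in the number of constraints. Gupta, Nagarajan and Vazirani [10] obtain $O(\log m+\log n)$, for $m$ sets and $n$ elements, in a different multi-stage worst-case model. Randomized online rounding is known to lose only $O(\log k)$ in expectation [3] [9]; see Byrka and Shin [5] for the case $k=2$. The deterministic rounding of Alon et al. [1] loses $O(\log n)$.

In Section 2 we define the problem on a tree of forecasts and obtain the factor $\mathcal H(k)$ for the expected cost, when no price rises in expectation. This contains Mihail's theorem. We adapt her notion of a line and use a harmonic potential related to that of [8].

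In Section 3 we obtain the factor $\rho(k)$ at all nodes of the tree simultaneously, when each element's cheapest price never rises. As in [1], the potential is exponential. Ours starts at zero and is funded only by fractional spending, which removes the dependence on $n$.

In Section 4 we show that, under the same price condition, $\rho(k)$ cannot be improved for any $k$. In Section 5 we show that the term $\ln\ln k$ remains necessary when no price ever rises. These are lower bounds against the linear relaxation, not hardness results. Section 6 gives a consequence for planning with no forecast at all.

## 2 Reduction to Lines and a factor $\mathcal H(k)$ Approximation of the Expected Cost

An instance of SET COVER OVER A TREE OF FORECASTS has $n$ elements, sets $S_1,\dots,S_m$ of size at most $k$ that cover them, and an explicitly given rooted tree. Write $u\preceq v$ if $u$ is on the path from the root to $v$. Each node $v$ has integer requirements $r(i,v)\ge0$ and rational prices $c(j,v)\ge0$. A *plan* buys $x(j,v)\in\mathbb N_0$ copies of $S_j$ at $v$. Its coverage and spending are
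$$\mathrm{cov}_x(i,v)=\sum_{u\preceq v}\ \sum_{j:\,i\in S_j}x(j,u),\qquad C_x(v)=\sum_{u\preceq v}\sum_j c(j,u)\,x(j,u).$$
It is *feasible* if $\mathrm{cov}_x(i,v)\ge r(i,v)$ for all $i$ and $v$. A *fractional plan* allows real values $x(j,v)\ge0$.

The leaves $\ell$ are the scenarios, and the *worst-case cost* is $\max_\ell C_x(\ell)$. Given probabilities $\pi(\ell)>0$, the *expected cost* is $\sum_\ell\pi(\ell)C_x(\ell)$, and $\pi(v)$ denotes the probability of reaching $v$. For either objective, an optimal fractional plan is found by linear programming. The two price conditions are the following.

**(A)** For every $j$ and internal node $v$, the expected next price $\bar c(j,v)=\sum_{w\text{ child of }v}\frac{\pi(w)}{\pi(v)}c(j,w)$ is at most $c(j,v)$.

**(B)** For every $i$, the cheapest price $p(i,v)=\min_{j:\,i\in S_j}c(j,v)$ does not increase from a node to its children.

Mihail's problem is the case of a path, with total cost as the objective. There both conditions may be assumed: replace $c(j,t)$ by $\min_{t'\le t}c(j,t')$, solve, and move each purchase to the time attaining this minimum.

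Fix a feasible fractional plan $y$. It suffices to find a plan $x$ with
$$\mathrm{cov}_x(i,v)\ge\lfloor \mathrm{cov}_y(i,v)\rfloor\quad\text{for all } i,v. \tag{1}$$
We buy the integer parts $\lfloor y(j,v)\rfloor$ outright, which loses nothing. So assume $y(j,v)<1$.

Along each path, add the amounts $y(j,v)$ continuously, in order of nodes and, within a node, in order of $j$. Cut each positive amount wherever the running coverage of an element of $S_j$ crosses an integer. This gives at most $k+1$ *pieces*, determined by the path to $v$. A piece $P$ has a set index $j_P$, a node $v_P$, a mass $y_P>0$ and a price $c_P=c(j_P,v_P)$.

Whenever the running coverage of $i$ first reaches an integer $r\ge1$, say at node $v$, we form a *line of $i$ completed at $v$*. It consists of the pieces on the path to $v$ that raise the coverage of $i$ from $r-1$ to $r$. There are polynomially many lines, and they have three properties.

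1. The masses of the pieces of a line sum to $1$.
2. Distinct lines of one element that are completed on a common path are disjoint.
3. A piece belongs to at most $k$ lines completed on any one path.

We next spread the price of each piece over the scenarios.

**Lemma 1.** *Under (A) one can compute weights $w(P,\ell)\ge0$, zero unless $v_P\preceq\ell$, such that for every $v\succeq v_P$,*
$$\sum_{\ell\succeq v}w(P,\ell)\ \ge\ \pi(v)\,c(j_P,v),$$
*with equality for $v=v_P$.*

*Proof.* Let $j=j_P$. For $v\succeq v_P$ put
$$\hat c(v)=c(j,v)+\sum_{v_P\preceq u\prec v}\big(c(j,u)-\bar c(j,u)\big).$$
The expected value of $\hat c$ at a child of $v$ is $\hat c(v)$. By (A), $\hat c(v)\ge c(j,v)$, with equality at $v_P$. Set $w(P,\ell)=\pi(\ell)\hat c(\ell)$. The sum in the statement then equals $\pi(v)\hat c(v)$. ∎

The algorithm assigns to each line one of its pieces. Let $R$ be the set of unassigned lines. Let $R(P,\ell)$ consist of those that contain $P$ and are completed on the path to $\ell$. For a piece $Q$ define
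$$\mathrm{charge}(Q)=\sum_{\ell:\,R(Q,\ell)\ne\emptyset}w(Q,\ell),$$
$$\mathrm{gain}(Q)=\sum_{(P,\ell):\,R(P,\ell)\neq\emptyset}y_P\,w(P,\ell)\,\frac{|R(P,\ell)\cap R(Q,\ell)|}{|R(P,\ell)|}.$$

GREEDY ALGORITHM FOR THE EXPECTED COST

> let $R$ be the set of all lines;
>
> while $R\ne\emptyset$ do
> - choose a piece $Q$ of some line of $R$ with $\mathrm{gain}(Q)\ge\mathrm{charge}(Q)$;
> - assign $Q$ to all lines of $R$ that contain it, and remove them from $R$;
> - among the nodes where these lines are completed, buy one copy of $S_{j_Q}$ at each $\preceq$-minimal one.

**Lemma 2.** *If $R\neq\emptyset$, a piece $Q$ as required exists.*

*Proof.* By property 1, $\sum_Q y_Q|R(P,\ell)\cap R(Q,\ell)|=|R(P,\ell)|$. Hence
$$\sum_Qy_Q\,\mathrm{gain}(Q)=\sum_{(P,\ell):\,R(P,\ell)\ne\emptyset}y_P\,w(P,\ell)=\sum_Qy_Q\,\mathrm{charge}(Q).$$
Pieces that lie in no line of $R$ have zero gain and zero charge. So one of the other pieces has gain at least its charge. ∎

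**Theorem 3. Expected Cost.** *Under (A), a deterministic polynomial-time algorithm finds a feasible plan whose expected cost is at most $\mathcal H(k)$ times that of an optimal fractional plan.*

*Proof.* Run the algorithm on an optimal $y$. Every iteration removes a line, so the running time is polynomial.

Exactly $\lfloor\mathrm{cov}_y(i,v)\rfloor$ lines of $i$ are completed on the path to $v$. By property 2 they are assigned distinct pieces. Each of these pieces causes its own purchase, on that path, of a set containing $i$. This proves (1).

For the cost, consider
$$\Phi=\sum_{P,\ell}y_P\,w(P,\ell)\,\mathcal H(|R(P,\ell)|),\qquad \mathcal H(0)=0.$$
By property 3 and the equality in Lemma 1, initially $\Phi\le\mathcal H(k)\sum_Py_P\,\pi(v_P)\,c_P$. The last sum is the expected cost of $y$.

Consider an iteration that chooses $Q$. The subtrees below the purchase nodes partition the leaves with $R(Q,\ell)\ne\emptyset$. By Lemma 1 the expected cost of the purchases is at most $\mathrm{charge}(Q)$. Since $\mathcal H(s)-\mathcal H(s-t)\ge t/s$, the iteration lowers $\Phi$ by at least $\mathrm{gain}(Q)\ge\mathrm{charge}(Q)$. Summing over the iterations completes the proof. ∎

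## 3 A factor $\rho(k)$ Greedy Algorithm for Every Scenario and Every Time

A plan of small expected cost may be very expensive in the scenario that occurs. We now bound $C_x(v)$ at every node.

Let $a$ attain the minimum defining $\rho(k)$, where $a/(e^a-1)$ is read as $1$ at $a=0$. For example, $\rho(1)=1$, $\rho(2)=2$ and $\rho(3)\approx2.746$. For large $k$, the choice $a=\ln k+\ln\ln k$ gives $\rho(k)\le\ln k+\ln\ln k+1+o(1)$. Conversely, the second term of the objective decreases in $a$, so it is at least $e(\ln k-1)$ when $a\le\ln k-1$. For larger $a$ the objective is at least $a+k(\ln k-1)e^{-a}\ge\ln k+\ln(\ln k-1)+1$. This proves the asymptotic formula in the abstract.

Put $\varphi(s)=(e^{as}-1)/(e^a-1)$, or $\varphi(s)=s$ if $a=0$. Then $\varphi$ is increasing, and
$$\varphi(0)=0,\qquad\varphi(1)=1,\qquad\varphi'=a\varphi+\frac a{e^a-1}. \tag{2}$$

The *deficit* $d_i$ of an element is the positive part of its running fractional coverage minus its current integral coverage. At node $v$ the element *bids* $p(i,v)\varphi(d_i)$. The algorithm handles the pieces in their order along the path.

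BIDDING GREEDY ALGORITHM, AT NODE $v$

> for each piece $P$ of $v$ do
> - add $y_P$ to the fractional coverage of the elements of $S_{j_P}$;
> - if their bids now sum to at least $c_P$, buy one copy of $S_{j_P}$;
> - while some element $i$ has $d_i=1$, buy one copy of a cheapest set containing $i$.

Let $\Phi$ now denote the sum of all bids.

**Lemma 4.** *Suppose all deficits are below $1$ before a piece $P$ is handled. Then they are below $1$ afterwards, and the money spent plus the change in $\Phi$ is at most $\rho(k)\,c_P\,y_P$.*

*Proof.* Take $i\in S_{j_P}$, and let its fractional coverage before the piece lie in $[r-1,r)$. Its integral coverage is at least $r-1$, and the piece does not take its fractional coverage beyond $r$. So, as the mass is added, $d_i$ either stays at $0$ or grows at unit rate to a value of at most $1$.

Let $g(t)$ be the sum of the bids in $S_{j_P}$ after mass $t\le y_P$ has been added. By (2) and $p(i,v)\le c_P$,
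$$g'(t)\le a\,g(t)+\frac{ka}{e^a-1}\,c_P .$$
Thus $g'(t)\le\rho(k)c_P$ whenever $g(t)\le c_P$. Since $g$ is nondecreasing,
$$\min\{g(y_P),c_P\}-g(0)\le\rho(k)\,c_P\,y_P .$$
A purchase of $S_{j_P}$ reduces all deficits in that set to zero. The left side is therefore exactly the spending plus the change in $\Phi$ during the first two steps.

Each purchase in the third step costs $p(i,v)$ and cancels a bid of $p(i,v)\varphi(1)=p(i,v)$. It raises no bid. After this step all deficits are below $1$. ∎

**Theorem 5. Every Scenario and Every Time.** *Under (B), the BIDDING GREEDY ALGORITHM turns any feasible fractional plan $y$ into a feasible plan $x$ with*
$$C_x(v)\le\rho(k)\,C_y(v)\qquad\text{for every node } v.$$
*Its purchases at $v$ depend only on the set system, and on the prices and values of $y$ along the path to $v$.*

*Proof.* By Lemma 4 all deficits are below $1$ after every piece, which gives (1). The potential starts at $0$ and is nonnegative. By (B) it does not rise on passing to a child. Sum Lemma 4 along the path to $v$. ∎

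An error of at most $\varepsilon c_Py_P$ in comparing the bids with $c_P$ adds only that amount to the bound of Lemma 4. So the factor $\rho(k)+\varepsilon$ is achieved in time polynomial in the input size and $\log(1/\varepsilon)$.

Under (B), this gives a $(\rho(k)+\varepsilon)$-approximation of the worst-case cost. More generally, suppose that some feasible plan meets given cumulative budgets $C_x(v)\le B(v)$. Adding these constraints to the linear program, we find a feasible plan that spends at most $(\rho(k)+\varepsilon)B(v)$ up to every node $v$.

Theorem 5 needs some condition on prices, even for $k=1$ on a path. Let one set have price $2^t$ at time $t$, let its element be required at time $T$, and let $y$ buy $1/T$ in each period. A plan that first buys at time $t$ has then spent at least $2^t$, while $y$ has spent less than $2^{t+1}/T$.

## 4 The factor $\rho(k)$ is the Integrality Gap

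The *worst-case integrality gap* of a class of instances is the supremum of the ratio between the optimal worst-case costs of integral and fractional plans. For a lower bound we let an adversary keep offering sets that are almost worth buying. The following result allows it to assemble such sets.

**Theorem 6.** [Wang and Wang [14]]. *Let $q$ be a nonincreasing probability density on $[0,1]$ with mean $\mu\ge1/k$. Then there are jointly distributed random variables $V_1,\dots,V_k$, each with density $q$, whose sum is almost surely $k\mu$.*

**Lemma 7.** *Let $k\ge2$ and $0<\varepsilon<1$. Let $\Psi:\{0,\dots,D\}\to[0,1]$ satisfy $\Psi(0)=0$ and $\Psi(D)=1$. Then there are $s_1,\dots,s_k\in\{0,\dots,D-1\}$, not necessarily distinct, with*
$$\sum_h\Psi(s_h)\le1-\varepsilon,\qquad\sum_h\big(\Psi(s_h+1)-\Psi(s_h)\big)\ge\frac{(1-\varepsilon)\rho(k)}D .$$

*Proof.* We first find a nonincreasing density $q$ on $[0,1]$ with mean $1/k$ and
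$$k\Big(\int_0^1\sqrt q\Big)^2\ge\rho(k). \tag{3}$$
For $k=2$ take $q=1$. For $k\ge3$ take $q(z)=\eta(1+\eta)/(z+\eta)^2$, and write $\alpha=\ln(1+1/\eta)$. The mean of $q$ is $\eta(1+\eta)\alpha-\eta$. It tends to $0$ as $\eta\to0$ and to $1/2$ as $\eta\to\infty$, so some $\eta>0$ makes it $1/k$. The left side of (3) is then
$$k\eta(1+\eta)\alpha^2=\alpha(1+k\eta)=\alpha+\frac{k\alpha}{e^\alpha-1}\ge\rho(k).$$

For $u\in[0,1)$, let $s(u)$ be the least $s$ with $\Psi(s+1)>u$. Then $\Psi(s(u))\le u$, and the increment $g(u)=\Psi(s(u)+1)-\Psi(s(u))$ is positive. The points with $s(u)=s$ lie in $[\Psi(s),\Psi(s+1))$. Hence $\int_0^1du/g(u)\le D$.

Take $V_1,\dots,V_k$ from Theorem 6 and put $s_h=s((1-\varepsilon)V_h)$. The first required inequality holds almost surely. By the Cauchy–Schwarz inequality,
$$\mathbb E\,g((1-\varepsilon)V_h)\ \ge\ \frac{(\int_0^1\sqrt q)^2}{\int_0^1dz/g((1-\varepsilon)z)}\ \ge\ \frac{1-\varepsilon}D\Big(\int_0^1\sqrt q\Big)^2 .$$
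By (3), the second required inequality holds in expectation. So some outcome satisfies both. ∎

**Theorem 8. Exact Gap.** *For every $k\ge1$, the worst-case integrality gap of the instances satisfying (B), with sets of size at most $k$, equals $\rho(k)$.*

*Proof.* Theorem 5 gives the upper bound, and the case $k=1$ follows from it. Let $k\ge2$ and $0<\varepsilon<1$. Take integers $D\ge\rho(k)/\varepsilon$, $K\ge k$ and $N\ge1$.

*The instance.* There are $kN$ elements. The sets are all singletons and all $k$-subsets. The tree has depth $N$, and each internal node has one child for each $k$-subset, which is *on offer* at that child. Singletons and the set on offer have price $1$, and all other sets have price $k$. Thus (B) holds.

An element has requirement $1$ once it has appeared in $D$ offers along the path, and $0$ before. Buying $1/D$ of every offer is feasible and costs $N/D$ in every scenario.

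*The bad scenario.* Fix a feasible integral plan. We walk down the tree, calling an offer *accepted* if the plan buys it at the node where it is made. An element is *live* if it lies in no accepted offer, and its *age* is the number of offers that have contained it. A live element that reaches age $D$ *retires* and is never offered again.

Charge $1$ for each accepted offer and $1$ for each retired element. Retired elements must be covered by purchases other than accepted offers, and these cost $1$ per element covered. The total charge is therefore at most the plan's spending.

Let $\psi$ equal $1$ on $[0,K]$, fall linearly to $0$ on $[K,2K]$, and vanish afterwards. With $n_s$ the number of live elements of age $s$, put
$$W=\sum_{s=1}^{D-1}\int_0^{n_s}\psi(z)\,dz .$$
Initially $W=0$, and always $W\le2KD$.

At each step apply Lemma 7 with $\Psi(0)=0$, $\Psi(D)=1$, and $\Psi(s)=\psi(n_s)$ otherwise. Offer $k$ distinct live elements of ages $s_1,\dots,s_k$. They exist: at least $k$ unused elements remain, and for $s_h\ge1$ the inequality $\Psi(s_h)<1$ forces $n_{s_h}>K\ge k$.

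Let $\Delta_s$ be the resulting change in $n_s$. Since $\sum_s|\Delta_s|\le2k$ and $\psi$ is $(1/K)$-Lipschitz,
$$\Delta W\ge\sum_{s=1}^{D-1}\Psi(s)\Delta_s-\frac{2k^2}K .$$
If the offer is accepted, the charge plus the sum on the right equals $1-\sum_h\Psi(s_h)\ge\varepsilon\ge\rho(k)/D$. If it is declined, the charge plus that sum equals $\sum_h(\Psi(s_h+1)-\Psi(s_h))\ge(1-\varepsilon)\rho(k)/D$.

Summing over the $N$ steps and dividing by $N/D$, we find that the gap is at least
$$(1-\varepsilon)\rho(k)-\frac{2k^2D}K-\frac{2KD^2}N .$$
Let $N\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. ∎

## 5 The $\ln\ln k$ Term under Nonincreasing Prices

The offers of Section 4 expire. When prices never rise, a plan can return to an earlier offer with the benefit of hindsight. We counter this by forcing most of its purchases to be made early.

Let $k$ be sufficiently large, and put
$$G=\lceil\ln k\rceil,\qquad b=\lceil4G\ln G\rceil,\qquad D=G^4+bG^2-2G^3,$$
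$$\beta=G-6\ln G,\qquad\gamma=G+\ln G-3\ln\ln G .$$
Note that $k\le e^G\le ek$ and $1\le D/G^4\le1+(4\ln G)/G$. For a sum $X$ of independent indicators we use the standard bounds $\Pr[X=0]\le e^{-\mathbb EX}$ and $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$. If $\mathbb EX\le k/4$, we also have $\Pr[X>k/2]\le e^{-k/12}$.

Sets come in *blocks* of $G^6$. Each block has its own *urgent* elements, supplied by the next lemma.

**Lemma 9.** *There is a system of $G^6$ sets of size at most $k/2$ in which every element lies in $D$ sets and every cover uses at least $\beta G^2$ sets.*

*Proof.* Put each of $\lfloor kG^2/8\rfloor$ elements independently into a uniformly random family of $D$ sets. Every set has expected size at most $k/4$, so with probability $1-o(1)$ all sizes are at most $k/2$.

A fixed family of $t=\lceil\beta G^2\rceil$ sets misses a given element with probability at least
$$\Big(1-\frac D{G^6-t}\Big)^t\ge e^{-\beta-4\ln G-o(1)}\ge\tfrac12G^2e^{-G}.$$
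It is therefore a cover with probability $e^{-\Omega(G^4)}$. There are only $e^{O(G^3\ln G)}$ such families. ∎

Next take $G^2+G-1$ *main* blocks, numbered consecutively. Take also $G^2$ *cohorts* of $\lfloor kG^3/8\rfloor$ *ordinary* elements each, so that there are $N\ge kG^5/9$ ordinary elements. An element of cohort $g$ is *listed* in each set of blocks $g,\dots,g+G-1$, independently with probability $G^{-3}$.

A *history* through block $h$ is a choice of at least $\beta G^2$ sets from each of the first $h$ main blocks. It is *complete* if it runs through all main blocks. An ordinary element is *live* after a history if no chosen set lists it.

**Lemma 10.** *The lists can be fixed so that the following hold.*

*(i) After any history through block $h-1$, every set of block $h$ lists at most $k/2$ live elements. After any complete history, at most $k/2$ elements are live.*

*(ii) For any family $F$ of at most $(G-2\ln G)G^4$ main sets, at least $\frac N8e^{-|F|/G^4}$ elements are listed in no set of $F$ and in at least $G^4-G^3$ main sets.*

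*Proof.* We show that each statement holds with probability $1-o(1)$.

(i) Fix a history. In each block to which it is exposed, an element avoids the chosen sets with probability at most $(1-G^{-3})^{\beta G^2}\le1/2$. The first count thus has expectation at most $(k/8)\sum_{s\ge0}2^{-s}=k/4$. The second has expectation at most $N2^{-G}\le k/4$. There are $e^{O(G^8)}$ counts to consider, and each exceeds $k/2$ with probability at most $e^{-k/12}$.

(ii) Fix $F$. Each set is exposed to at most $G$ of the $G^2$ cohorts, so on average a cohort is exposed to at most $|F|/G$ sets of $F$. By convexity, the average probability that an element avoids $F$ is at least
$$(1-G^{-3})^{|F|/G}\ge\tfrac12e^{-|F|/G^4}.$$
Given that it avoids $F$, its number of listings is binomial, with mean at least $G^4-G^2$ and variance at most $G^4$. By Chebyshev's inequality this number is at least $G^4-G^3$ with probability at least $1/2$.

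The count in (ii) therefore has expectation at least $\frac N4e^{-|F|/G^4}=\Omega(G^7)$. It falls below half its expectation with probability $e^{-\Omega(G^7)}$. There are $e^{O(G^5\ln G)}$ families $F$. ∎

**Theorem 11.** *For instances in which no price ever rises, the worst-case integrality gap is at least*
$$\ln k+\ln\ln k-3\ln\ln\ln k-O(1).$$
*This holds even when all requirements are $0$ or $1$.*

*Proof.* Fix lists as in Lemma 10.

*The instance.* Every set is *released* at one node. Its price is $1$ at that node and its descendants, and $G^6$ elsewhere. The urgent elements of a block have requirement $1$ from its release onwards.

The root releases main block $1$. A node that releases a main block has one child for every choice of at least $\beta G^2$ of its sets. Nodes thus correspond to histories. The node of a history through block $h-1$ releases its own copy of block $h$. Each set of this copy consists of its urgent elements and its listed live elements.

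The node of a complete history $A$ is a leaf, and it releases $b$ further *closing* blocks. Each live element is put into each closing set independently with probability $G^{-4}$; we fix these choices below, separately for each leaf. At the leaf, an ordinary element has requirement $1$ if it lies in at least $D$ sets released on the path. All other requirements are $0$, and elements in no set are discarded.

By Lemmas 9 and 10(i), all sets have size at most $k$. Buying $1/D$ of each set on its release is feasible, and in every scenario it costs
$$(G^2+G-1+b)\,G^6/D\le(1+3/G)\,G^4. \tag{4}$$

*The closing sets.* Fix a leaf with history $A$. Call a pair $(F,F')$ *admissible* if $F\supseteq A$ is a family of main sets, $F'$ is a family of at least $b\beta G^2$ closing sets, and $|F|+|F'|\le\gamma G^4$. Since $b\beta G^2\ge3G^4\ln G$, Lemma 10(ii) applies to $F$.

The elements supplied by that lemma avoid $A$. They are therefore live throughout, and belong to all the sets that list them. Each of them, independently, avoids $F'$ with probability at least $\frac12e^{-|F'|/G^4}$. Given this, its number of closing sets has mean at least $bG^2-\gamma$ and variance at most $G^4$. That number is thus at least $bG^2-G^3$ with probability at least $1/2$.

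If both events occur, the element lies in at least $D$ released sets and is not covered by $F\cup F'$. Hence $F\cup F'$ meets the requirements with probability at most
$$\exp(-Ne^{-\gamma}/32)=\exp(-\Omega(G^4\ln^3G)).$$

On the other hand, $|A|\ge\beta G^4$. An admissible pair is therefore specified by at most $(\gamma-\beta)G^4\le7G^4\ln G$ sets outside $A$, chosen from at most $2G^8$. So there are $\exp(O(G^4\ln^2G))$ admissible pairs. We fix the closing sets so that none of these pairs meets the requirements.

*The bad scenario.* Suppose a feasible plan has worst-case cost at most $\gamma G^4$. It never pays the price $G^6$. By Lemma 9 it buys at least $\beta G^2$ distinct sets of every block at the node of its release. Starting from the root, always move to the child indexed by these purchases. The sets bought along the resulting path form an admissible pair, a contradiction.

By (4), the gap is at least $\gamma/(1+3/G)=\gamma-O(1)$. ∎

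## 6 Planning without a Forecast and Open Problems

The rounding of Section 3 does not look ahead, so it can follow a fractional plan that is computed online. Suppose the set system is known, while requirements and prices are revealed one period at a time. Let every element lie in at most $f$ sets. For fixed prices, the ratio $O(\log f\log k)$ is known for randomized algorithms [9], and $O(\log m\log n)$ for deterministic algorithms with unit requirements [1]. The fractional step below is a variant of the multiplicative updates of [4] [9].

**Theorem 12.** *Suppose prices are positive and never rise, and let $\lambda=2+\ln f$. There is a deterministic online algorithm with competitive ratio*
$$\rho(k)\,\frac{\lambda+1}{\lambda-1}\,\ln(1+f\lambda^2).$$
*This is $(1+o(1))\ln k\ln f$ as $k$ and $f$ both tend to infinity.*

*Proof.* Let $\delta=1/(f\lambda)$, and let $Y_j$ be the fractional amount of $S_j$ bought so far. In period $t$, treat the elements in turn. While element $i$ has coverage below $r=r(i,t)$, raise each $Y_j$ with $i\in S_j$ at rate $(Y_j/r+\delta)/c(j,t)$. Spending then grows at rate at most $1+1/\lambda$.

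Let $Z_j$ be the amount of $S_j$ bought through period $t$ by an optimal offline plan. Put
$$\chi(z)=\max\Big\{0,\ln\frac{\lambda+\delta}{z+\delta}\Big\},\qquad\Xi=\sum_{j:\,Z_j>0}c(j,t)\,Z_j\,\chi(Y_j/Z_j).$$
This potential starts at $0$, is nonnegative, and does not rise when prices fall. Since $\chi$ is convex, $\chi(z)-z\chi'(z)\le\chi(0)$. So the offline purchases raise $\Xi$ by at most $\chi(0)=\ln(1+f\lambda^2)$ times their cost.

While $i$ is treated, each set containing $i$ with $Y_j<\lambda Z_j$ lowers $\Xi$ at rate
$$\frac{(Y_j/r+\delta)Z_j}{Y_j+\delta Z_j}\ge\min\{Z_j/r,\,1\}.$$
The other sets containing $i$ have $\sum Z_j\le r/\lambda$, whereas all sets containing $i$ have $\sum Z_j\ge r$. Hence $\Xi$ falls at rate at least $1-1/\lambda$.

The fractional cost is therefore at most $\frac{\lambda+1}{\lambda-1}\ln(1+f\lambda^2)$ times the optimum. Apply Theorem 5. ∎

Three questions remain open. Does the factor $\mathcal H(k)$ of Theorem 3 hold without condition (A)? What is the exact worst-case gap, between the bounds of Theorems 11 and 5, when no price rises? Can a polynomial-time algorithm that goes beyond the linear relaxation approximate the worst-case cost within $\ln k+O(1)$ under (B)?

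## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, "The Online Set Cover Problem", *SIAM Journal on Computing* 39 (2009).
2. V. V. Vazirani, *Approximation Algorithms*, Springer, 2001 (background on set cover and its relaxation).
3. N. Buchbinder, S. Chen, and J. Naor, "Competitive Analysis via Regularization", *Proc. SODA*, 2014.
4. N. Buchbinder and J. Naor, "Online Primal-Dual Algorithms for Covering and Packing", *Mathematics of Operations Research* 34 (2009).
5. J. Byrka and Y. Shin, "Online Rounding Schemes for Edge Cover", arXiv:2507.13159.
6. J. Byrka and A. Srinivasan, "Approximation Algorithms for Stochastic and Risk-Averse Optimization", *SIAM Journal on Discrete Mathematics* 32 (2018).
7. V. Chvátal, "A Greedy Heuristic for the Set-Covering Problem", *Mathematics of Operations Research* 4 (1979).
8. A. Gupta, E. Lee, and J. Li, "A Local Search-Based Approach for Set Covering", arXiv:2211.04444.
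9. A. Gupta and V. Nagarajan, "Approximating Sparse Covering Integer Programs Online", *Mathematics of Operations Research* 39 (2014).
10. A. Gupta, V. Nagarajan, and V. V. Vazirani, "Thrifty Algorithms for Multistage Robust Optimization", arXiv:1302.5445.
11. M. Mihail, "Set Cover with Requirements and Costs Evolving over Time", *Proc. RANDOM-APPROX*, 1999.
12. C. Swamy and D. B. Shmoys, "Sampling-Based Approximation Algorithms for Multistage Stochastic Optimization", *SIAM Journal on Computing* 41 (2012).
13. L. Trevisan, "Non-approximability Results for Optimization Problems on Bounded Degree Instances", *Proc. STOC*, 2001.
14. B. Wang and R. Wang, "The Complete Mixability and Convex Minimization Problems with Monotone Marginal Densities", *Journal of Multivariate Analysis* 102 (2011).
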